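# Local Minima, Linear Surrogates, and the Non-Degenerate Fixed Charge Problem

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries and Notation

This paper compares two ways of minimizing a function on the extreme points of a convex polyhedron. One is to pivot to better adjacent extreme points until none remains. The other is to replace the function by a linear one. The comparison is suggested by Theorem 4.1 of Hirsch and Hoffman [5]: a non-degenerate fixed charge problem with equal non-negative charges reduces to a linear program, so the simplex method solves it whatever the linear costs may be. We ask whether pivoting can succeed, exactly or approximately, for any other reason.

We answer this for bounded non-degenerate systems of $m$ equations in non-negative variables. Suppose that, for every linear cost, each local minimum is within $\varepsilon$ of the optimum. We prove that the charges can then be replaced by a single linear function, independent of the linear cost, at a loss of at most $Cm\varepsilon$. The constant $C$ is absolute: it depends neither on the number of variables nor on the coefficients. In every dimension greater than two the order $m$ is best possible, whereas in the plane the loss is at most $\varepsilon$.

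In Section 2 we turn the hypothesis on local minima into an inequality for certain convex combinations. In Section 3 we deduce the estimate, for an arbitrary function on the extreme points. In Section 4 we return to fixed charges. There we determine, for generic right-hand sides, all charges for which pivoting is exact, and we construct fixed charge problems showing that the estimate is sharp.

Both methods have long been applied to the fixed charge problem; see Balinski [1] for linear approximation, and Cooper and Drebes [3] and Walker [11] for pivoting. Bruggmann and Zenklusen [2] derive guarantees for local optima on polyhedra from a structural hypothesis, submodularity. Our theorem runs in the opposite direction, from a guarantee to structure. In form it is closest to the theorem of Kalton and Roberts [9] that a nearly modular function on the vertices of a cube is nearly affine. Their hypothesis is different and is tied to the cube. We know of no earlier estimate comparing the worst-case errors of the two methods. The tools we borrow are credited where they are used.

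Let $q,p_1,\ldots,p_n$ be points of $R^m$, and let $X$ be the set of $x\in R^n$ with

$$\sum_{j=1}^n x_jp_j=q,\qquad x_j\ge 0,\quad j=1,\ldots,n. \tag{1}$$

We assume throughout that $X$ is non-empty, bounded, and *non-degenerate*, meaning that every extreme point has exactly $m$ positive components. Then $X$ is a simple polytope of dimension $d=n-m$. Its extreme points, or vertices, form the set $V$. The *basis* $B(v)$ of a vertex $v$ is the set of indices of its positive components. For $j\notin B(v)$, the adjacent vertex obtained by bringing $j$ into the basis is denoted by $v^j$. In particular, every index belongs to some basis.

Let $f$ be a real function on $V$, and let $\alpha$ denote a variable linear function. The *excess* of a vertex $v$ is

$$(\alpha+f)(v)-\min_V(\alpha+f).$$

We call $v$ a *local minimum* of $\alpha+f$ if no adjacent vertex gives a smaller value. The *pivoting error* $\varepsilon=\varepsilon(f)$ is the supremum of the excess over all $\alpha$ and all local minima of $\alpha+f$.

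A linear function $c$ used in place of $f$ is called a *surrogate*. Its error is the supremum of the excess over all $\alpha$ and all vertices minimizing $\alpha+c$. The infimum of this error over $c$ is the *linearization error* $\Omega=\Omega(f)$.

For a probability vector $\lambda$ on $V$ we put $x(\lambda)=\sum\lambda_vv$. The minimum and maximum of $\sum\lambda_vf(v)$ subject to $x(\lambda)=x$ are denoted by $g(x)$ and $\hat g(x)$. These are the convex and concave envelopes of $f$. They are continuous and piecewise affine on $X$, and they agree with $f$ on $V$.

Finally, $K$ is the cone generated by $X$, and $\tau$ is the linear function on its span which equals 1 on $X$. We extend $g$ to $K$ by positive homogeneity, so that it is subadditive. Unit vectors are written $e_j$, the usual inner product $(\ ,\ )$, and expectation $E$. Logarithms are natural unless a base is shown.

## 2. Convex Combinations of Extreme Points

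Exactly one affine function on $X$ agrees with $f$ at a given vertex $v$ and at all its neighbors, namely

$$\ell_v(x)=f(v)+\sum_{j\notin B(v)}\frac{x_j}{v^j_j}\,\bigl(f(v^j)-f(v)\bigr). \tag{2}$$

We begin by expressing the two errors in terms of these functions and of the concave function

$$U(\lambda)=\sum_v\lambda_vf(v)-g(x(\lambda))\ge 0 .$$

**2.1. LEMMA.** *We have*

$$\varepsilon=\max_{u,v\in V}\bigl(\ell_v(u)-f(u)\bigr),\qquad
\Omega=\min_c\Bigl(\max_V(f-c)-\min_V(f-c)\Bigr)=\max_\lambda U(\lambda).$$

*In particular, $\ell_v\le g+\varepsilon$ on $X$ for every $v$.*

Proof: A vertex $v$ is a local minimum of $\alpha+f$ if and only if it minimizes the affine function $\alpha+\ell_v$ on $X$. In that case

$$(\alpha+f)(v)-(\alpha+f)(u)\le \ell_v(u)-f(u),$$

with equality when $\alpha+\ell_v$ is constant. This proves the first formula, and the last assertion follows by taking convex combinations.

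If $v$ minimizes $\alpha+c$, the same difference is at most $(f-c)(v)-(f-c)(u)$. When $\alpha=-c$, every vertex is a minimizer and equality holds. Thus the error of $c$ is the oscillation of $f-c$ on $V$. This oscillation is at least $\max U$, since subtracting $c$ from $f$ does not change $U$.

Conversely, the concave function $\hat g-\max U$ lies below the convex function $g$, so some affine function $a$ lies between them. Then $0\le f-a\le\max U$ on $V$, and the proof is complete.

The next step is to average the inequalities $\ell_v\le g+\varepsilon$ with suitable weights. Let $\Delta(v)$ be the absolute value of the determinant of the $p_j$, $j\in B(v)$, and put

$$w_v(x)=\Delta(v)\prod_{j\in B(v)}x_j .$$

Up to normalization these are the Wachspress coordinates of $x$.[^1]

**2.2. LEMMA.** *There is a homogeneous polynomial $D$ of degree $m-1$, with non-negative coefficients and positive on $X$, such that for all $x\in K$*

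$$\sum_v w_v(x)\,v=D(x)\,x \tag{3}$$

*and*

$$\sum_v w_v(x)f(v)\le D(x)\bigl(g(x)+\varepsilon\tau(x)\bigr). \tag{4}$$

Proof: Let $u=v^j$ and $v=u^i$ be adjacent. Cramer's rule gives $\Delta(v)v_i=\Delta(u)u_j$, and therefore

$$w_v(x)\,x_j/u_j=w_u(x)\,x_i/v_i .$$

When (2) is multiplied by $w_v(x)$ and summed over $v$, the two terms belonging to each edge cancel. Hence

$$\sum_v w_v(x)f(v)=\sum_v w_v(x)\ell_v(x),\qquad x\in X. \tag{5}$$

Put $Z=\sum w_v$. It is positive on $X$, because the support of each point of $X$ contains a basis. Applying (5) to the coordinate functions gives $\sum w_v(x)v=Z(x)x$ on $X$.

Define $D$ by $x_1D(x)=\sum_v v_1w_v(x)$. Since $x_1$ divides $w_v$ whenever $v_1\neq0$, this is a homogeneous polynomial of degree $m-1$ with non-negative coefficients. It equals $Z$ at the points of $X$ where $x_1>0$, and hence on all of $X$. Thus (3) holds on $X$, and so does (4), by (5) and Lemma 2.1. Both extend to $K$ by homogeneity.

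Comparing coefficients in (3) allows us to split a point into pieces while increasing $g$ very little.

**2.3. LEMMA.** *Let $y_0,\ldots,y_r\in K$ and $x=\sum y_j\ne0$. Define a probability distribution $b$ on the multi-indices $\nu$ of degree $m-1$ by*

$$D\Bigl(\sum_j z_jy_j\Bigr)=D(x)\sum_\nu b(\nu)z^\nu ,$$

*and let $b$ vanish on all other integer vectors. For each multi-index $\gamma$ of degree $m$, put $x^\gamma=\sum_j b(\gamma-e_j)y_j$. Then $\sum_\gamma x^\gamma=x$ and*

$$\sum_\gamma g(x^\gamma)\le g(x)+\varepsilon\tau(x). \tag{6}$$

Proof: The first assertion holds because $b$ has total mass 1. Let $w_{v,\gamma}\ge0$ be the coefficient of $z^\gamma$ in $w_v(\sum z_jy_j)$. Equation (3) holds at $\sum z_jy_j$ for all $z\ge0$, so

$$\sum_v w_{v,\gamma}\,v=D(x)\,x^\gamma .$$

Consequently $D(x)g(x^\gamma)\le\sum_v w_{v,\gamma}f(v)$. Summing over $\gamma$ and using (4), we obtain (6).

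## 3. The Error of a Linear Surrogate

By Lemma 2.1, $\Omega$ is the largest gap in Jensen's inequality for $g$. We first bound the gap for combinations of two points. The idea is to move along the segment joining them and to charge each change in the slope of $g$ to a change in the mean of $b$, which lies between $0$ and $m-1$. This requires a fact about distributions on the integers.

**3.1. LEMMA.** *Let $b_0,\ldots,b_{m-1}$ be positive probabilities with $b_0<\frac14$. Put $S_j=b_0+\cdots+b_j$ and $S_{-1}=0$. There exist $z\in(0,1)$ and an index $j$ such that*

$$\kappa=S_j-S_{j-1}/z>0,$$

*and the mean of the distribution proportional to $b_iz^i$ is smaller than the mean of $b$ by at least $1/(600\kappa)$.*

Proof: The function $\max_j(S_j-S_{j-1}/z)$ is continuous on $(0,1]$, is positive at $z=1$, and tends to $b_0<\frac14$ as $z\to0$. We can therefore choose $z\in(0,1)$ at which its value $\kappa$ equals $(1-z)/4$. Put $h=(1-z)/z$. For $0\le i\le m-2$, the inequality $S_{i+1}-S_i/z\le\kappa$ yields

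$$S_i\ge z(S_{i+1}-\kappa),\qquad b_{i+1}\le\kappa+hS_i,\qquad b_{i+1}\le 1-z+\kappa=5\kappa .$$

If $S_{i+1}\ge\frac12$, the first of these gives $hS_i\ge\kappa$, and the second then gives $b_{i+1}\le2hS_i$. Summing over such $i$, we find for $0\le j\le m-2$ that

$$Q_j:=h\sum_{i\le j}S_i\ \ge\ \tfrac12\bigl(S_{j+1}-\tfrac12\bigr)_+ .$$

Since $z^{-k}\ge1+kh$ for $k\ge 0$, we also have

$$\sum_{i\le j}b_iz^{i-j-1}\ge S_j+Q_j,\qquad \sum_{i>j}b_iz^{i-j-1}\le1-S_j .$$

The partial sums $S'_j$ of the new distribution therefore satisfy

$$S_j'-S_j\ge(1-S_j)\frac{Q_j}{1+Q_j}\ge\tfrac25(1-S_j)\bigl(S_{j+1}-\tfrac12\bigr)_+ .$$

The difference of the means is $\sum_j(S'_j-S_j)$. As $b_{j+1}\le5\kappa$, it is at least

$$\frac{2}{25\kappa}\sum_{j=0}^{m-2} b_{j+1}(1-S_j)\bigl(S_{j+1}-\tfrac12\bigr)_+\ \ge\ \frac{2}{25\kappa}\int_{1/2}^1(1-t)\bigl(t-\tfrac12\bigr)\,dt=\frac1{600\kappa}.$$

**3.2. LEMMA.** *For any points $y_0,\ldots,y_k\in X$ and any probability vector $(t_0,\ldots,t_k)$,*

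$$\sum_j t_jg(y_j)-g\Bigl(\sum_j t_jy_j\Bigr)\le1200\,km\varepsilon .$$

Proof: By induction it suffices to treat two points $y,y'$. By continuity we may assume that all their components are positive.

For $0<s\le1$, choose a linear function $a_s\le g$ on $K$ which equals $g$ at $y+sy'$, and put $\phi(s)=g(y)-a_s(y)$. Let $b_i(s)>0$, $0\le i\le m-1$, be the coefficient of $z^i$ in $D(y+zsy')/D(y+sy')$, and let $\mu(s)$ be the mean of this distribution. Note that $b_i(zs)$ is proportional to $b_i(s)z^i$.

Lemma 2.3, applied to $y$ and $sy'$, splits $y+sy'$ into the points $b_iy+b_{i-1}sy'$, $0\le i\le m$. The values of $g-a_s$ at these points have sum at most $2\varepsilon$. Since $g-a_s$ is non-negative and subadditive,

$$(g-a_s)\bigl(S_jy+S_{j-1}sy'\bigr)\le2\varepsilon \tag{7}$$

for every $j$. If $b_0(s)\ge\frac14$, the case $j=0$ gives $\phi(s)\le8\varepsilon$.

If $b_0(s)<\frac14$, take $z,j,\kappa$ from Lemma 3.1. The point appearing in (7) is

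$$\kappa y+\frac{S_{j-1}}z\,(y+zsy').$$

The linear function $a_{zs}-a_s$ is at most $g-a_s$, and it is non-negative at $y+zsy'$. Hence $\kappa\,(a_{zs}-a_s)(y)\le2\varepsilon$, and so

$$\phi(s)-\phi(zs)\le2\varepsilon/\kappa\le1200\,\varepsilon\,\bigl(\mu(s)-\mu(zs)\bigr).$$

Starting from $s=1$, replace $s$ by $zs$ for as long as $b_0(s)<\frac14$. Each step lowers $\mu$ by at least $1/600$, so the process stops. Adding the inequalities gives

$$g(y)-a_1(y)\le1200(m-1)\varepsilon+8\varepsilon\le1200\,m\varepsilon .$$

The same argument, with the same $a_1$, applies to $y'$. The chord of $g$ from $y$ to $y'$ thus exceeds $a_1$ by at most $1200m\varepsilon$. Since $a_1\le g$, the lemma follows.

A bound for two points does not by itself give a bound independent of the number of points. For example, on a simplex with $N$ vertices the function $\sum t_j\log t_j$ has gap at most $\log2$ for two points, and gap $\log N$ for $N$ points. We overcome this by showing that when many points take part in a combination, one splitting moves their weights a long way.

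If $x=\sum t_jy_j$ is a convex combination of points of $X$, we define the *load* of its $j$-th term to be

$$\mu_j=t_j\,\bigl(\nabla D(x),y_j\bigr)/D(x).$$

Loads are non-negative and have sum $m-1$. If several terms are merged into one, their loads add.

**3.3. LEMMA.** *Let $x=\sum_{j=0}^rt_jy_j$ be a convex combination of points of $X$, with $r\ge1$, and let $W$ satisfy $Wt_j\ge12\max(1,\mu_j)$ for all $j$. There is a random vector $z>0$, taking finitely many values, with $Ez_j=1$ and $\sum t_jz_j=1$, such that the point $x'=\sum t_jz_jy_j$ satisfies*

$$Eg(x')\le g(x)+\varepsilon \tag{8}$$

*and*

$$E\Bigl[\log\frac{D(x')}{D(x)}+W\sum_j t_jz_j\log z_j\Bigr]\ge\frac{\sqrt r}{16}-2. \tag{9}$$

Proof: Apply Lemma 2.3 to the points $t_jy_j$. Let $\nu$ have distribution $b$, so that $E\nu_j=\mu_j$. Let $\gamma$ have distribution $\pi(\gamma)=\sum_j t_jb(\gamma-e_j)$, and put

$$\rho_j=\frac{b(\gamma-e_j)}{\pi(\gamma)}-1,\qquad z_j=1+\frac{\rho_j}2\ge\frac12 .$$

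For every function $\varphi$ we have

$$E\bigl[\varphi(\gamma)(1+\rho_j)\bigr]=E\varphi(\nu+e_j). \tag{10}$$

In particular $E\rho=0$. Moreover, $\rho$ lies in the $r$-dimensional space $H=\{u:\sum t_ju_j=0\}$. The point $x'$ is the midpoint of $x$ and $x^\gamma/\pi(\gamma)$, so (8) follows from (6).

To prove (9), put $\omega_j=\max(1,\mu_j)$, and define on $R^{r+1}$

$$N(u)=\min_{a\in R}E\,|(u,\nu)-a|,\qquad |u|_\omega=\Bigl(\sum_j\omega_ju_j^2\Bigr)^{1/2},\qquad\|u\|=N(u)+|u|_\omega .$$

Here $N$ is a seminorm with $N(u)\le\sum\mu_j|u_j|$, and $\|\ \|$ is a norm. We shall first show that

$$E\|\rho\|\ge\sqrt r/8. \tag{11}$$

Let $u\in H$ with $\|u\|\le\frac14$, and put $s_j=\arcsin u_j$. Then $|s_j-u_j|\le u_j^2$, so

$$N(s)\le N(u)+|u|_\omega^2\le\tfrac14 .$$

It follows that $\chi=Ee^{i(s,\nu)}$ has modulus at least $1-N(s)\ge\frac34$. The function $\varphi(\gamma)=\operatorname{Im}\bigl(e^{i(s,\gamma)}/\chi\bigr)$ therefore satisfies

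$$|\varphi|\le2,\qquad E\varphi(\nu+e_j)=u_j,\qquad E\varphi(\gamma)=\sum_jt_ju_j=0 .$$

By (10), $u=E[\varphi\rho]$. After scaling, every unit vector of $H$ has the form $E[\varphi\rho]$ with $|\varphi|\le8$.

John's theorem [7] provides the $r$-dimensional normed space $H$ with an inner product $\langle\ ,\ \rangle$, finitely many vectors $u^{(k)}$ with $\|u^{(k)}\|=\langle u^{(k)},u^{(k)}\rangle=1$, and positive numbers $c_k$ with sum $r$, such that

$$\sum_kc_k\langle u^{(k)},u\rangle^2=\langle u,u\rangle\le\|u\|^2,\qquad u\in H.$$

The representation just obtained gives $1\le8E|\langle u^{(k)},\rho\rangle|$. By the Cauchy–Schwarz inequality,

$$r\le8E\sum_kc_k|\langle u^{(k)},\rho\rangle|\le8\sqrt r\,E\|\rho\| ,$$

which is (11).[^2]

Next, any random variable $Y$ with finitely many values and with median $a$ satisfies

$$\log Ee^Y\ge EY+E|Y-a|-\log2. \tag{12}$$

Indeed, choose a function $\psi$ of $Y$ with $0\le\psi\le2$ and $E\psi=1$, equal to $2$ where $Y>a$ and to $0$ where $Y<a$. Then $2Ee^Y\ge E[\psi e^Y]\ge e^{E[\psi Y]}$, and $E[\psi Y]=EY+E|Y-a|$.

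Put $\xi=\rho/2$, $h_j=\xi_j-\log(1+\xi_j)\ge0$, and $Q=\sum\omega_jh_j$. For each fixed $\gamma$, the ratio $D(x')/D(x)$ is the expectation over $\nu$ of $e^{(\xi-h,\nu)}$. Thus (12) gives

$$\log\frac{D(x')}{D(x)}\ \ge\ (\xi-h,\mu)+N(\xi-h)-\log 2\ \ge\ (\xi,\mu)+N(\xi)-2Q-\log2 .$$

We also have $h_j\ge\frac14\min(\xi_j^2,|\xi_j|)$. Let $Q'$ and $Q''$ be the parts of $Q$ coming from $|\xi_j|\le1$ and $|\xi_j|>1$, respectively. Since $\omega_j\ge1$,

$$|\xi|_\omega\le2\sqrt{Q'}+4Q''\le1+4Q .$$

Taking expectations and using (11), we obtain

$$E\Bigl[\log\frac{D(x')}{D(x)}+6Q\Bigr]\ge E\|\xi\|-2\ge\frac{\sqrt r}{16}-2 .$$

Finally, comparison of second derivatives shows that $z\log z-z+1\ge\frac12(z-1-\log z)$ for $z\ge\frac12$. Hence $Wt_jE[z_j\log z_j]\ge6\omega_jEh_j$, and (9) follows.

We can now prove the main result. The constant furnished by the proof is very large, and we have not tried to reduce it.

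**3.4. THEOREM.** *There is an absolute constant $C$ such that, for every bounded non-degenerate system (1) with $m$ equations and every function $f$ on its vertices,*

$$\Omega(f)\le C\,m\,\varepsilon(f).$$

Proof: Recall that $0\le U\le\Omega$. For $S\subset V$ put

$$U_S(\lambda)=U(\lambda)-\Omega\sum_{v\notin S}\lambda_v .$$

Let $M_k$ be the maximum of $U_S(\lambda)$ over all $\lambda$ and all $S$ with at most $k$ elements. We shall establish three inequalities:

$$M_k\le1200\,km\varepsilon\quad\text{for all }k, \tag{13}$$

$$M_k\ge\Omega-\varepsilon\quad\text{for }k\ge m, \tag{14}$$

and, when $k$ is a power of two with $2^{24}\le k\le m$,

$$M_{2k}\le M_k+k^{-1/4}\bigl(4\Omega+3200\,m\varepsilon\log k\bigr). \tag{15}$$

To prove (13), write the part of $\lambda$ outside $S$ as $t\sigma$, where $\sigma$ is a probability vector. Then

$$U(\lambda)=tU(\sigma)+\Bigl[\sum_{v\in S}\lambda_vg(v)+tg(x(\sigma))-g(x(\lambda))\Bigr].$$

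The first term is at most $t\Omega$, and Lemma 3.2 bounds the second.

To prove (14), choose $\lambda$ with $U(\lambda)=\Omega$, and apply Lemma 2.3 to the points $\lambda_vv$. The vectors $(\lambda_vb(\gamma-e_v))_{v\in V}$ have sum $\lambda$. Each has at most $m$ non-zero components, since $\gamma$ has degree $m$. After normalization they express $\lambda$ as an average of probability vectors, over which the average of $U$ is at least $\Omega-\varepsilon$ by (6). One of them gives (14).

We turn to (15). Put $\theta=k^{-1/4}$, and let $S$ and $\lambda^*$ attain $M_{2k}$. Let $\sigma_1,\ldots,\sigma_N$ be the unit masses at the elements of $S$, together with the normalized part of $\lambda^*$ outside $S$ if that part is non-zero. Thus $N\le2k+1$, and $\lambda^*=\sum t_j^*\sigma_j$ for a probability vector $t^*$. Put $y_j=x(\sigma_j)$ and $W=24m/\theta$. On the simplex of probability vectors $t\in R^N$ define the continuous functions

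$$F(t)=U_S\Bigl(\sum_jt_j\sigma_j\Bigr),\qquad\Psi(t)=\log D\Bigl(\sum_jt_jy_j\Bigr)+W\sum_jt_j\log t_j .$$

The function $F$ differs from $-g(\sum t_jy_j)$ by an affine function. It is concave, and $|F|\le\Omega$. Hence the vector $t^\circ$ with components $(1-\theta)t_j^*+\theta/N$ satisfies

$$F(t^\circ)\ge M_{2k}-2\theta\Omega. \tag{16}$$

Every $t$ satisfies $t\le(N/\theta)t^\circ$ componentwise. Since $D$ has non-negative coefficients and $N/\theta\le k^2$,

$$\Psi(t)-\Psi(t^\circ)\le m\log(N/\theta)+W\log N\le\frac{50\,m\log k}\theta. \tag{17}$$

Take any $\eta>64\varepsilon/\sqrt k$, and let $t$ maximize $F+\eta\Psi$. We claim that fewer than $k$ components of $t$ are at least $\theta/k$.

Suppose the contrary. In the combination $\sum t_jy_j$, fewer than $k/2$ loads exceed $2m/k$. Thus at least $k/2$ terms have both $t_j\ge\theta/k$ and $\mu_j\le2m/k$. Among these keep the $r=k/4$ terms of smallest weight; their total weight is at most $\frac12$. Merge all other terms of the combination into one, whose weight is at least $\frac12$ and whose load is at most $m$. Since $k\le m$, our choice of $W$ meets the hypothesis of Lemma 3.3.

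Multiply each kept weight by its factor $z_j$ from that lemma, and all other weights by the factor of the merged term. This produces a random probability vector $t'$ with $Et'=t$ and

$$EF(t')\ge F(t)-\varepsilon,\qquad E\Psi(t')\ge\Psi(t)+\frac{\sqrt k}{32}-2\ge\Psi(t)+\frac{\sqrt k}{64}.$$

The expected value of $F+\eta\Psi$ at $t'$ then exceeds its maximum. This contradiction proves the claim.

Now delete from $S$ the vertices whose weight in $t$ is less than $\theta/k$. Fewer than $k$ vertices remain, and the deleted weight is at most $2\theta$. Consequently

$$M_k\ge F(t)-2\theta\Omega\ge F(t^\circ)-\eta\bigl(\Psi(t)-\Psi(t^\circ)\bigr)-2\theta\Omega .$$

Inserting (16) and (17), and letting $\eta$ decrease to $64\varepsilon\theta^2$, we obtain (15).

Over $k=2^{24},2^{25},\ldots$, the sum of $4k^{-1/4}$ is less than $\frac12$, and the sum of $k^{-1/4}\log k$ is finite. Start with (13) at $k=2^{24}$, double $k$ by means of (15) until $k\ge m$, and then use (14). The result is

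$$\Omega-\varepsilon\le\tfrac12\Omega+C'm\varepsilon$$

with an absolute constant $C'$. The theorem is proved.

Non-degeneracy cannot be omitted. In a four-dimensional cyclic polytope with six vertices, any two vertices are adjacent. There $\varepsilon(f)=0$ for every $f$, although not every $f$ is affine.

Nor is there an inequality in the other direction. Let the diagonals of a quadrilateral $v_1v_2v_3v_4$ meet at $(1-t)v_2+tv_4$. Let $f$ be $-1$ at $v_4$ and $0$ at the other vertices. Lemma 2.1 gives $\varepsilon\ge1$ and $\Omega=t$, and $t$ may be arbitrarily small.

In the plane the factor $m$ is unnecessary.

**3.5. THEOREM.** *If $d\le2$, then $\Omega(f)\le\varepsilon(f)$.*

Proof: For $d\le1$ both sides vanish. Let $d=2$, and take an arbitrary interior point of the polygon $X$ as the origin of its plane. After subtracting a constant from $f$, we may assume that $\max_v\ell_v(0)=0$. Let $G$ be the function on the plane which agrees with $f$ on $V$ and is linear on each sector between consecutive vertices.

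Let $u,v,u'$ be consecutive vertices, and let $L$ be the linear function agreeing with $f$ at $u$ and $v$. The affine function $\ell_v-L$ vanishes on the line through $u$ and $v$, and is non-positive at the origin. It is therefore non-positive at $u'$, which lies on the same side of that line. Thus $G(u')\le L(u')$, which means that $G$ is concave across the ray through $v$.

It follows that $G$ is concave on each line missing the origin, and by continuity on the whole plane. Hence

$$\hat g(0)\le G(0)=0=\max_v\ell_v(0)\le g(0)+\varepsilon .$$

So $\hat g-g\le\varepsilon$ in the interior of $X$, and by continuity on all of $X$.

## 4. The Fixed Charge Problem

In the fixed charge problem an activity operated at level $x_j$ incurs, besides its linear cost, a charge $\beta_j\ge0$ whenever $x_j>0$. The total cost is $\alpha+f$, where

$$f(x)=\sum_{j=1}^n\beta_j\,\delta(x_j), \tag{18}$$

with $\delta(0)=0$ and $\delta(t)=1$ for $t>0$. In the generalized problem of [5], each charge belongs to a group of activities and is paid if any of them is used. In both cases the cost is concave, so its minimum over $X$ is its minimum over $V$. Theorem 3.4 therefore has the following consequence.

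**4.1. COROLLARY.** *Consider an ordinary or generalized fixed charge problem on a bounded non-degenerate system of $m$ equations. Suppose that for every linear cost $\alpha$, each local minimum is within $\varepsilon$ of the optimum. Then there is a linear function $c$ such that for every $\alpha$, each vertex minimizing $\alpha+c$ is within $Cm\varepsilon$ of the optimum.*

The corollary asserts the existence of $c$; we make no claim about the cost of computing it.

We next ask which charges (18) give $\varepsilon=0$. Join two indices $i,j$ whenever some pivot replaces $i$ by $j$, and call the resulting connected components *exchange classes*.[^3] Since the graph of $X$ is connected, a given class meets all bases in the same positive number of indices. Charges that are constant on a class therefore contribute only a constant to $f$ on $V$.

There is a second way for charges to be linear. Call an exchange class $J$ a *choice class* if every basis contains exactly one index of $J$, and the points $p_j$, $j\notin J$, lie in the kernel of a non-zero linear function $\pi$. Applying $\pi$ to (1) at a vertex $v$ shows that $\pi(q)\ne0$ and

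$$\delta(v_j)=\frac{\pi(p_j)}{\pi(q)}\,v_j,\qquad j\in J. \tag{19}$$

Thus arbitrary charges on a choice class are linear on $V$. For generic $q$ these two mechanisms are the only ones.

**4.2. THEOREM.** *Fix charges $\beta_1,\ldots,\beta_n$, and points $p_1,\ldots,p_n$ which span $R^m$ and satisfy no non-trivial linear relation with non-negative coefficients. There is a non-zero polynomial $\Pi$ on $R^m$ with the following property. If $\Pi(q)\ne0$ and $X$ is non-empty, then $X$ is bounded and non-degenerate, and these statements are equivalent:*

*(a) for every $\alpha$, every local minimum of $\alpha+f$ is a global minimum;*

*(b) $f$ agrees on $V$ with an affine function;*

*(c) the charges are constant on each exchange class which is not a choice class.*

Proof: Boundedness follows from the hypothesis on the $p_j$. For each linear hyperplane $H$ spanned by $m-1$ of the $p_j$, choose a linear function $\pi_H$ with kernel $H$. The complement of these hyperplanes has finitely many components. On each of them $X$ is non-degenerate, and by Cramer's rule its bases and pivots do not depend on $q$.

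The equivalence of (a) and (b) follows from Lemma 2.1 and Theorem 3.4. We have already seen that (c) implies (b). It remains to choose $\Pi$ so that (b) implies (c).

Fix a component on which $X$ is non-empty. Say that a pivot $e$, replacing $i$ by $j$, has *type* $H$ if the $m-1$ points common to its two bases span $H$. The displacement along its edge is $\pi_H(q)u_e$. Here $u_e$ is the solution of $\sum x_kp_k=0$ supported on the two bases whose $j$-th component is $1/\pi_H(p_j)$. It does not depend on $q$.

Let $L$ be the linear space of all families $(c(u_e))_e$ with $c$ linear. Let $\beta^H$ be the family equal to $\beta_j-\beta_i$ on pivots of type $H$ and to zero on all others. Statement (b) implies

$$\sum_H\frac{\beta^H}{\pi_H(q)}\in L. \tag{20}$$

Suppose that some $\beta^H$ is not in $L$. Apply to (20) a linear function which vanishes on $L$ but not at $\beta^H$. The rational functions $1/\pi_H$ are linearly independent, since they have distinct poles. Hence (20) confines $q$ to the zeros of a non-zero polynomial. Let $\Pi$ be the product of the $\pi_H$ and of the polynomials obtained in this way from the various components.

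Now assume that $\Pi(q)\ne0$ and that (b) holds, so that every $\beta^H$ lies in $L$. Consider a class on which the charges are not constant. It contains indices $i,j$ with $\beta_i\ne\beta_j$ which are exchanged by a pivot, say of type $H$. Since $\beta^H\in L$, some linear function is non-constant on $X$ but constant along every edge not of type $H$. The edges at any vertex span all directions in $X$, so every vertex has an edge of type $H$.

It follows that every basis contains exactly one index of $J=\{k:p_k\notin H\}$. No pivot can then exchange an index in $J$ with one outside it, so $J$ is a union of classes. Since each class meets every basis, $J$ is a single class. It is a choice class and it contains $i$, which proves (c).

Some restriction on $q$ beyond non-degeneracy is necessary. For a pentagon, written with its five slack variables, there is one exchange class, and it is not a choice class. Yet the map from $\beta$ to the five values of $f$ is invertible, being the circulant with three consecutive ones. A non-constant affine function therefore arises from unequal charges, which can be made positive by adding a constant.

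Finally we show that the order of the estimate in Theorem 3.4 is attained by ordinary fixed charges, in every dimension not covered by Theorem 3.5.

**4.3. THEOREM.** *For every $d\ge3$ and $m\ge13$ there are a bounded non-degenerate system of $m$ equations in $m+d$ variables and non-negative charges for which*[^4]

$$\varepsilon(f)<5\qquad\text{and}\qquad\Omega(f)>m/4 .$$

Proof: Put $N=\lfloor m/2\rfloor-1$. For $i=0,1$, let $\phi_i$ be the piecewise linear function interpolating $t^{1/3}$ at the points $t=8^k$ with $k\equiv i\pmod2$. It is concave and lies below $t^{1/3}$. For such $k$,

$$\phi_i(8^{k-1})=\tfrac13\,2^k,\qquad\phi_i(8^k)=2^k,\qquad\phi_i(8^{k+1})=\tfrac43\,2^k. \tag{21}$$

Consider the polytope

$$P=\{(s_0,s_1,t):\ 1\le t\le8^N,\ |s_0|\le\phi_0(t),\ |s_1|\le\phi_1(t)\}.$$

It has four vertices $(\pm\phi_0(8^k),\pm\phi_1(8^k),8^k)$ at each *level* $k=0,\ldots,N$. For each such $k$, one of the $\phi_i$ is linear on $[8^{k-1},8^{k+1}]$ and contributes two facets, to which we give the index $k$. The bottom facet receives the index $-1$, and the top facet the index $N+1$.

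A vertex at level $k$ lies on exactly three facets, with indices $k-1$, $k$, $k+1$. Thus $P$ is simple, and its $2N+4$ slack variables describe it by a non-degenerate system of $2N+1$ equations.

Give the slack variable of each facet of index $k$ the charge $(k+1)/3$. The charges not paid at a vertex of level $k$ total $k+1$. Apart from a constant, which we ignore, $f$ therefore equals $-k$ at level $k$.

We estimate $\varepsilon$ by Lemma 2.1. If $v$ is at level $0$ or $N$, then $\ell_v$ is the affine function of $t$ which interpolates $-\log_8t$ at two consecutive levels. By convexity, $\ell_v\le f$ on $V$.

Now let $v$ be at a level $k$ with $0<k<N$, and let $i\equiv k\pmod 2$. By symmetry we may assume that $s_i>0$ at $v$. The neighbors of $v$ are its reflection in the coordinate $s_{1-i}$ and the vertices with the same signs at levels $k\pm1$. From (21) we check that

$$\ell_v=-k-\frac75\Bigl(\frac{s_i}{2^k}-1\Bigr)-\frac8{105}\Bigl(\frac t{8^k}-1\Bigr).$$

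At a vertex of level $k+j$ we have $|s_i|\le2^{k+j}$, and hence

$$\ell_v-f\le j+\tfrac75(1+2^j)-\tfrac8{105}(8^j-1).$$

The right side is less than $3$ for $j\le0$. It equals $14/3$ for $j=1$ and $21/5$ for $j=2$, and it is negative for $j\ge3$. Thus $\varepsilon<5$.

To estimate $\Omega$, consider $x=(0,0,8^{N-1})$. It is the average of the vertices at level $N-1$, so $g(x)\le-(N-1)$. It is also a convex combination of the centers of the bottom and top facets in which the top has weight at most $\frac18$, so $\hat g(x)\ge-N/8$. Therefore

$$\Omega\ge\frac{7N}8-1\ge\frac{7m-37}{16}>\frac m4 .$$

It remains to adjust the size of the system. Adjoin $d-2$ uncharged variables with the equation that their sum be 1. If $m$ is odd, adjoin one more uncharged variable with the equation that it equal 1. The resulting system is bounded and non-degenerate, with $m$ equations and $m+d$ variables. Its polytope is the product of $P$ and a simplex. The functions $f$, $\ell_v$, $g$ and $\hat g$ depend only on the factor $P$, so both errors are unchanged. This completes the proof.

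[^1]: These coordinates, the adjoint polynomial $D$, and equation (3) are due to Wachspress for polygons and to Warren [12] in general. Identity (5) is a form of their relation to the symmetric matrix of Izmestiev [6]; see Winter [13, Section 3]. We prove what we need in the notation of (1). For two points, the splitting in Lemma 2.3 is a rational Bernstein operator of the kind studied in [10].

[^2]: This use of John's theorem is the standard argument that the absolutely summing norm of the identity of an $r$-dimensional space is at least $\sqrt r$; compare [4].

[^3]: The same relation among the facets of a simple polytope underlies the projectivities of Joswig [8].

[^4]: A small change in $q$ preserves the bases, and both errors vary continuously with it. The examples can therefore also be made to satisfy the stronger non-degeneracy assumption of [5], that $q$ is not in the span of any $m-1$ of the $p_j$.
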